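\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\textbf{Constructing Covering Markov Trees for Probability Potentials on Families of Compatible Frames}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local computation with probability potentials on a family of compatible frames (f.c.f) is known to be possible if the domains of the potentials are the labels of a given Markov tree. Kohlas asked how a covering Markov tree can be found otherwise. It is shown here that the existence of a covering tree with small labels is enough. If some unknown covering Markov tree has labels with at most $k$ elements, then one with labels of size bounded in terms of $k$ can be constructed from evaluations of normalization constants, in randomized time $f(k)n^{O(1)}$ for $n$ domains. If the unknown labels are joins of domains, then size $k^3$ is attained. Afterwards all projections to the domains and a most probable configuration are computed with $O(nk^3)$ operations. Finally, the exponent $3$ is shown to be optimal, unless the clique problem has a randomized fixed-parameter algorithm.
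\end{abstract}

\tableofcontents

\section{Introduction}

Inference from a product of many potentials is feasible if it can be organized on a tree of small domains. This is the principle of local computation, both for variables \citep{LS88} and for partitions \citep{SSM87}. \citet{K18} established it for probability potentials on any family of compatible frames (f.c.f). His result is that projections and most probable configurations can be computed locally, provided the domains of the factors are the labels of a given Markov tree. He left open how to find a covering Markov tree in all other cases, observing that variable elimination is not available. The same question is raised in \citet{K17}. In this paper the hypothesis of a given tree is removed.

Some related problems have been solved. If the compatible tuples are listed in a table, the algorithm of \citet{D90} decides whether the domains themselves can be arranged in a tree. In the multivariate model one has to decompose a known graph \citep{RS95}. More general costs of bags are optimized by \citet{LRU25}, building on \citet{BP22}. There too the hypergraph is known, and the cost of a bag must be determined by the costs of its non-adjacent parts. Junction trees of an unknown graph are learned in \citet{NB04} and \citet{CG07} by enumerating separators, so that the exponent of the running time grows with the width. The tree of a tensor network is recovered by \citet{C26} under a gap assumption which makes it identifiable. In an f.c.f there is no graph to start from, the tree need not be unique, and the size of a join is not determined by the sizes of its parts. For instance, $k$ yes/no questions of which exactly one has the answer yes have a join with $k$ elements rather than $2^k$.

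The problem is formulated in Section~\ref{sec:frames}. The width of a tree is the size of its largest label, and the frames are accessed through the normalization constant of a product of potentials. In Section~\ref{sec:cov} it is shown that the covariances of one random product of potentials reveal a Markov tree. Its width is bounded by a function of the least possible width $k$, and the time needed is $f(k)n^{O(1)}$ for $n$ domains (Theorem~\ref{th:general}). This holds in every f.c.f.

Section~\ref{sec:elim} contains the main result, Theorem~\ref{th:main}. If the labels of the unknown tree are joins of domains, then a tree of width $k^3$ can be constructed within a time bound of the same form. This covers the situation of \citet{K18}, every f.c.f generated by the domains and, after a preprocessing step, exact trees in distributive f.c.f. Propagation in the new tree takes $O(nk^3)$ operations. It uses division, although the f.c.f need not be commutative. In Section~\ref{sec:lower} it is proved that $k^3$ cannot be replaced by $k^{3-\varepsilon}$, under a standard assumption of parameterized complexity (Theorem~\ref{th:lower}).

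Several known ideas enter the proofs. Ranks of mixed second derivatives were used as a measure of communication by \citet{A80}, and the Jacobian criterion was used to reduce the number of variables by \citet{BMS13}. The two kinds of trees constructed below are versions, for frames, of the canonical circuits of \citet{BS17} and of the AND/OR decision diagrams of \citet{MDM08}. Cutting a tree into pieces with two boundary nodes is the source of the factor three in \citet{BH98}, and keeping a set of marked elements small by halving it goes back to \citet{RS95}. The lower bound starts from the synchronization of paths by colours, as in \citet{BFHWW00}, and amplifies it.

\section{Frames and Markov Trees} \label{sec:frames}

\subsection{Covering Trees}

Only the following consequences of the axioms of an f.c.f are needed \citep{K18}. Finitely many frames may be regarded as partitions of their join, with distinct frames giving distinct partitions. The relation $\Theta\le\Lambda$ means that $\Lambda$ is finer than $\Theta$. Elements of several frames are \emph{compatible} if they have a common point as blocks, and the elements of a join correspond to the compatible tuples. Frames $\Lambda_1,\ldots,\Lambda_r$ are \emph{conditionally independent} given $\Lambda$ if elements $\lambda_j\in\Lambda_j$ which are separately compatible with some $\lambda\in\Lambda$ are always jointly compatible with it.

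Fix distinct frames $\Theta_i$, $i\in I=\{1,\ldots,n\}$, $n\ge2$, called the \emph{domains}. Their join is identified with the set $R\subseteq\prod_i\Theta_i$ of compatible tuples. For $A\subseteq I$ let $\bar A=I\setminus A$ and
\[
\Theta_A=\bigvee_{i\in A}\Theta_i=\{x_A:x\in R\}.
\]
Potentials $q_i:\Theta_i\to[0,\infty)$ have the combination $p(x)=\prod_iq_i(x_i)$, $x\in R$. Its projection $\pi_\Lambda(p)$ to a partition $\Lambda$ of $R$ is obtained by summing over blocks. A most probable configuration is a tuple maximizing $p$.

The \emph{branches} of a tree $T$ at a node $v$ are the connected pieces of $T-v$.

\begin{definition} \textit{Covering Markov Tree:}
A tree $T$ whose nodes are labeled by frames $\Lambda(v)$ is a Markov tree if, at every node $v$, the joins of the labels of the branches are conditionally independent given $\Lambda(v)$. Its \emph{width} is $\max_v|\Lambda(v)|$. It is \emph{covering} if each $i\in I$ is assigned a node $v$ with $\Theta_i\le\Lambda(v)$. A covering tree is \emph{exact} if all labels are partitions of $R$.
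\end{definition}

On an exact covering tree, $p$ is a factorization over the labels: each $q_i$ is placed at its node, and the constant $1$ is used elsewhere. The trees we construct are exact. Their labels belong to the f.c.f of all partitions of $R$, but not necessarily to the original f.c.f.

\begin{lemma} \label{le:basic}
\begin{enumerate}
\item Let the labels of a tree be partitions of a set of tuples. Suppose that at every node $v$ the coordinates can be divided into groups, one for each branch and possibly one more, such that each block of $\Lambda(v)$ is a Cartesian product over the groups, and on this block the labels of each branch depend only on its group. Then the tree is a Markov tree.
\item In a Markov tree, the nodes $v$ with $\Theta\le\Lambda(v)$ form a connected set, for any frame $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) Within a block the groups can be chosen independently.

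2.) Suppose that labels in two branches at $v$ refine $\Theta$. If $\theta,\theta'\in\Theta$ are both compatible with $\lambda\in\Lambda(v)$, we may realize $\theta$ in the first branch and $\theta'$ in the second. So $\theta$ and $\theta'$ are compatible, hence equal. Thus $\Theta\le\Lambda(v)$.
\end{proof}

\subsection{The Construction Problem}

An algorithm receives the sets $\Theta_i$ and a number $k$ for which a covering Markov tree of width at most $k$ exists. In particular $|\Theta_i|\le k$. The set $R$ may be exponentially large. It is accessed only through an \emph{oracle} for the normalization constant
\[
Z(q)=\sum_{x\in R}\prod_{i\in I}q_i(x_i)
\]
of potentials with nonnegative integer values. If the domains are partitions of a tabulated universe, a call is one pass through the table. Any other method of summation, however slow, will also serve, since it is needed only during the construction.

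\emph{Fixed-parameter time} means at most $f(k)n^c$ steps, including oracle calls, where $f$ is computable and $c$ is an absolute constant.

\section{Markov Trees from Covariances} \label{sec:cov}

\subsection{Two Ranks}

The \emph{row} of a tuple $x\in\prod_{i\in A}\Theta_i$ is the set of all $y\in\prod_{i\in\bar A}\Theta_i$ with $(x,y)\in R$. Let $N(A)$ be the number of distinct nonempty rows, and $r(A)$ the rank over $\mathbb Q$ of the corresponding $0/1$ matrix. A row is determined by its entries in a basis of columns, so
\[
r(A)\le N(A)\le2^{r(A)}.
\]

Regard $Z$ as a polynomial in variables $q_a$, where $a=(i,\theta)$ and $\theta\in\Theta_i$. Let $q_A$ denote the variables with $i\in A$. The polynomial is \emph{multiaffine}, that is, of degree at most one in each variable. We have
\[
Z=\sum_{x\in\Theta_A}\Bigl(\prod_{i\in A}q_{i,x_i}\Bigr)Z_x(q_{\bar A}),
\]
where $Z_x$ is the generating polynomial of the row of $x$. The $Z_x$ span a space of dimension $r(A)$. Put
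\[
H_{ab}=\partial_a\partial_b\log Z=\frac{Z\,\partial_a\partial_bZ-\partial_aZ\,\partial_bZ}{Z^2}.
\]
For $a=(i,\theta)$ and $b=(j,\theta')$ with $i\ne j$, the number $q_aq_bH_{ab}$ is the covariance of the events $x_i=\theta$ and $x_j=\theta'$ under $p/Z$. Let $h(A)$ be the rank, over the field of rational functions, of the submatrix of $H$ with rows from $q_A$ and columns from $q_{\bar A}$. We shall see that $h$ controls $r$, although it involves only pairs of domains.

\begin{lemma} \label{le:jac}
Let $f_0\ne0,f_1,\ldots,f_m$ be multiaffine polynomials over a field $\mathbb F$ of characteristic zero. If the Jacobian matrix of the functions $\phi_j=f_j/f_0$ has rank $d$, then the $f_j$ span a space of dimension at most $2^d$ over $\mathbb F$.
\end{lemma}

\begin{proof}
We use the Jacobian criterion: in characteristic zero, the rank of the Jacobian matrix of rational functions equals their transcendence degree. Choose a nonzero minor of order $d$, say on $\phi_1,\ldots,\phi_d$, and let $u$ be the list of variables not indexing this minor. By the criterion, $\phi_1,\ldots,\phi_d,u$ are algebraically independent, and $\mathbb K=\mathbb F(\phi_0,\ldots,\phi_m)$ is algebraic over $\mathbb F(\phi_1,\ldots,\phi_d)$. Hence the variables $u$ are algebraically independent over $\mathbb K$.

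A linear relation among the $\phi_j$ with coefficients in $\mathbb F[u]$ therefore splits, monomial by monomial, into relations over $\mathbb F$. So the $f_j$ have the same linear rank over $\mathbb F$ as over $\mathbb F(u)$. Over the latter field they are multiaffine polynomials in $d$ variables, and these form a space of dimension $2^d$.
\end{proof}

\begin{theorem} \label{th:ranks}
For every $A\subseteq I$ we have $h(A)\le r(A)\le2^{2^{h(A)}}$.
\end{theorem}

\begin{proof}
Write $Z=\sum_{s=1}^{r(A)}f_s(q_A)g_s(q_{\bar A})$. For $a$ from $q_A$ and $b$ from $q_{\bar A}$,
\[
Z^2H_{ab}=\sum_{s=1}^{r(A)}(Z\,\partial_af_s-f_s\,\partial_aZ)\,\partial_bg_s .
\]
This gives the first inequality.

For the second, Lemma~\ref{le:jac} is applied twice. First consider $Z$ and the $\partial_bZ$, for $b$ from $q_{\bar A}$, as polynomials in $q_A$ over $\mathbb F=\mathbb Q(q_{\bar A})$. The Jacobian matrix of the quotients $\partial_bZ/Z$ has rank $h(A)$. So the coefficient vectors $(Z_x)_x$ and $(\partial_bZ_x)_x$ span a space of dimension at most $2^{h(A)}$ over $\mathbb F$.

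Fix $x^0\in\Theta_A$. By the quotient rule, every vector $(\partial_b(Z_x/Z_{x^0}))_x$ lies in this space. Thus the Jacobian matrix of the $Z_x/Z_{x^0}$ has rank at most $2^{h(A)}$. Now apply the lemma to the $Z_x$ over $\mathbb Q$.
\end{proof}

\subsection{A First Covering Tree}

A \emph{branch decomposition} of $I$ is a tree with leaf set $I$ and inner nodes of degree three. Each edge divides $I$ into two sides $A$ and $\bar A$. A \emph{connectivity function} is an integer-valued submodular function $g$ on the subsets of $I$ with $g(A)=g(\bar A)$ and $g(\emptyset)=0$. For a symmetric matrix, the rank of the submatrix between a set of indices and its complement is such a function \citep{OS06}. Hence $h$ is a connectivity function, also after numbers are substituted for the variables.

We use the following result \citep[Theorem 1.1]{KO26}. If a connectivity function $g$ is at most $w$ on all sides of some branch decomposition, then such a decomposition can be found with $2^{O(w^2)}n^6\log n$ steps and evaluations of $g$.

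\begin{theorem} \label{th:general}
Suppose the domains have a covering Markov tree of width at most $k$ in some f.c.f, and let $N=2^{2^{2^{2^k}}}$. A randomized algorithm computes, in fixed-parameter time and with probability at least $4/5$, an exact covering Markov tree of width at most $N^2$.
\end{theorem}

\begin{proof}
In the unknown tree, attach a new leaf $i$ to the node assigned to $\Theta_i$. Expand nodes of degree above three into trees of degree three, delete branches without new leaves, and suppress nodes of degree two. This gives a branch decomposition. For each side $A$ there is an original node $v$ such that every branch at $v$ has all its new leaves in $A$ or all in $\bar A$. By the Markov property, the tuples of $R$ compatible with $\lambda\in\Lambda(v)$ form a product $X_\lambda\times Y_\lambda$ over $A$ and $\bar A$. Every row is a union of sets $Y_\lambda$. Thus $h(A)\le r(A)\le N(A)\le2^k$.

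Substitute independent random integers from $\{1,\ldots,20kn^22^n\}$ for the variables. A derivative of $Z$ with respect to $q_{i,\theta}$ is evaluated by replacing $q_i$ by the indicator of $\theta$. So the oracle gives all entries of $H$ between different domains. For each $A$, the value $h(A)$ is witnessed by a nonzero minor of $Z^2H$ of degree at most $2kn^2$. A nonzero polynomial of degree $d$ vanishes at a random point of $\{1,\ldots,M\}^s$ with probability at most $d/M$ \citep{S80}. Hence, with probability at least $9/10$, the substitution preserves $h(A)$ for all $A$ simultaneously.

The algorithm of Korhonen and Oum now finds a branch decomposition with $h\le2^k$ on all sides. Subdivide an edge to obtain a rooted binary tree $B$, and let $A_t$ be the set of leaves below the node $t$. By Theorem~\ref{th:ranks},
\begin{equation} \label{eq:rows}
N(A_t)\le N\quad\text{for all nodes $t$ of $B$.}
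\end{equation}

Let $t$ have children $t_1,t_2$. The row of a tuple on $A_t$ depends only on the rows of its restrictions to $A_{t_1}$ and $A_{t_2}$, as is seen by exchanging one restriction at a time. We compute the table of this dependence from the leaves upwards, keeping one representative of each row, including the empty row if it occurs. Two tuples $x,x'$ have the same row if and only if $Z_x=Z_{x'}$. The oracle evaluates these polynomials if indicators are used on $A_t$. There are $O(nN^4)$ such identities to test, counting the tests $Z_x=0$, and random evaluation decides them all with total error at most $1/10$.

Finally, label the leaf $i$ by $\Theta_i$. Label an inner node $t$ by the partition of $R$ according to the pair of rows on $A_{t_1}$ and $A_{t_2}$. It has at most $N^2$ blocks. Each block is a product $X_1\times X_2\times Y$, where $X_j$ consists of the tuples on $A_{t_j}$ with the prescribed row and $Y$ is the resulting row on $A_t$. Labels in the branch of $t_j$ depend only on the coordinates in $A_{t_j}$. Labels in the upper branch depend on the coordinates in $A_t$ only through $Y$, which is fixed. At a leaf there is only one branch. So Lemma~\ref{le:basic} applies.
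\end{proof}

The tree $B$, labeled with its tables, is a tree automaton recognizing $R$. In the next section it serves as a data structure in the search for a much better tree.

\section{Elimination of Frames} \label{sec:elim}

\subsection{Free Sets and Local Computation}

\begin{definition} \textit{Free Set:}
Let $C\subseteq D\subseteq I$. Then $C$ is \emph{free in} $D$ if $(x_C,y_{\bar C})\in R$ whenever $x,y\in R$ agree outside $D$. The minimal nonempty free sets are the \emph{components} of $D$.
\end{definition}

So $C$ is free in $D$ if $\Theta_C\bot\Theta_{D\setminus C}\vert\Theta_{\bar D}$. In database terms this is a multivalued dependency, and the next rules are familiar in that setting \citep{BFH77}.

\begin{lemma} \label{le:free}
\begin{description}
\item[F1] The sets free in $D$ form a Boolean algebra of subsets of $D$.
\item[F2] If $C$ is free in $D$ and $D'\subseteq D$, then $C\cap D'$ is free in $D'$.
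\item[F3] If $C'$ is free in $C$ and $C$ is free in $D$, then $C'$ is free in $D$.
\item[F4] If $D$ is partitioned into free sets $D_j$, its components are those of the $D_j$.
\end{description}
\end{lemma}

\begin{proof}
Let $x,y\in R$ agree outside $D$, let $C$ be free in $D$, and put $z=(x_C,y_{\bar C})\in R$. Exchanging $x$ and $y$ shows that $D\setminus C$ is free. The tuples $z$ and $y$ agree outside $C$. So, if $C'$ is free in $D$ or in $C$, then $(z_{C'},y_{\bar{C'}})\in R$. This tuple equals $x$ on $C\cap C'$ and $y$ elsewhere, which gives F1 and F3. F2 is immediate from the definition, and F4 follows from F1 to F3.
\end{proof}

The \emph{fibre} of $x\in R$ over $C$ is the set of all $y\in\prod_{i\in C}\Theta_i$ with $(y,x_{\bar C})\in R$. Let $\Gamma_C$ be the partition of $R$ according to fibres. Directly from the definitions,
\begin{equation} \label{eq:fibre}
\Gamma_C\le\Theta_S\quad\text{if $C$ is free in $I\setminus S$.}
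\end{equation}

\begin{definition} \textit{Elimination:}
To eliminate $i$ from $D$ means to pass to $D\setminus\{i\}$. The \emph{cost} of this step is $|\Gamma_C\vee\Theta_i|$, where $C$ is the component of $D$ containing $i$.
\end{definition}

\begin{theorem} \label{th:elim}
A sequence eliminating all of $I$ with costs at most $K$ determines an exact covering Markov tree with $n+1$ nodes and width at most $K$. Given the tables of this tree, all $\pi_{\Theta_i}(p)$ and a most probable configuration can be computed with $O(nK)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Let $C_i$ be the component of $i$ when it is eliminated, and put $\Gamma_i=\Gamma_{C_i}$ and $\Lambda(i)=\Gamma_i\vee\Theta_i$. By F2 and F4, this step replaces $C_i$ by the components of $C_i\setminus\{i\}$ and changes no other component. Each new component equals $C_j$ for its first eliminated element $j$, and we make $j$ a child of $i$. In the same way, the components of $I$ are attached to a root with the one-element frame as label. The subtree of $i$ has node set $C_i$.

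A fibre over any set is the product of the fibres over its components. Hence the block $(\gamma,\theta)$ of $\Lambda(i)$ has the form
\begin{equation} \label{eq:block}
Y_\gamma\times\{\theta\}\times\prod_{j\text{ child of }i}\gamma_j .
\end{equation}
Here $Y_\gamma$ is the set of tuples outside $C_i$ which produce the fibre $\gamma$, and the fibres $\gamma_j$ over $C_j$ are determined by $(\gamma,\theta)$. In particular $\Gamma_j\le\Lambda(i)$. The maps $(\gamma,\theta)\mapsto\gamma_j$ are the tables of the tree.

By induction, the label of any node depends only on the coordinates of that node and its ancestors. So the labels in the upper branch at $i$ depend only on coordinates outside $C_i$. By the same induction, the labels in the branch of a child $j$ depend only on $\gamma_j$ and the coordinates in $C_j$. At the root, $R$ is the product over the components of $I$. By Lemma~\ref{le:basic} we have a Markov tree.

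In the collect phase compute
\[
\eta_i(\gamma,\theta)=q_i(\theta)\prod_j\mu_j(\gamma_j),\qquad
\mu_i(\gamma)=\sum_\theta\eta_i(\gamma,\theta).
\]
Then $\mu_i(\gamma)$ is the total weight of the tuples in $\gamma$, and the product of the messages at the root is $Z(q)$. If $\omega(\gamma)$ is the total weight of $Y_\gamma$, then (\ref{eq:block}) gives $\pi_{\Lambda(i)}(p)=\omega\eta_i$ and $\pi_{\Gamma_i}(p)=\omega\mu_i$. In the distribute phase, $\pi_{\Gamma_i}(p)$ is obtained by summation at the parent, and then
\[
\pi_{\Lambda(i)}(p)(\gamma,\theta)=\pi_{\Gamma_i}(p)(\gamma)\,\eta_i(\gamma,\theta)/\mu_i(\gamma),
\]
with value $0$ if $\mu_i(\gamma)=0$. Summing over $\gamma$ gives $\pi_{\Theta_i}(p)$. For a most probable configuration, replace the sum in the collect phase by a maximum, and select maximizing values $\theta$ from the root downwards. Each node and each edge requires $O(K)$ operations.
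\end{proof}

\subsection{Consequences of an Unknown Tree}

For the rest of Section~\ref{sec:elim}, let $(T,\Lambda)$ be a covering Markov tree of width at most $k$ whose labels are joins of domains. It is used only in the analysis. With $W_v=\{i:\Theta_i\le\Lambda(v)\}$ we have $\Lambda(v)=\Theta_{W_v}$. Since the domains are distinct,
\[
|W_v|\le\beta:=k^k .
\]
For a set $Y$ of nodes put $W(Y)=\bigcup_{v\in Y}W_v$. For a subtree $U$, let $\partial U$ be the set of nodes outside $U$ adjacent to it. Let $F(U)$ be the set of indices $i$ such that every node $v$ with $i\in W_v$ lies in $U$.

\begin{lemma} \label{le:pieces}
The sets $F(U)$, for the connected pieces $U$ of $T-Y$, partition $I\setminus W(Y)$ and are free in it. In particular, $F(U)$ is free in $I\setminus W(\partial U)$ for every subtree $U$.
\end{lemma}

\begin{proof}
They form a partition by Lemma~\ref{le:basic}, item 2. For $Y=\{v\}$ they are free by the Markov property at $v$. In general, $F(U)$ is the intersection of the sets $F(U_v)$, $v\in Y$, where $U_v$ is the branch at $v$ containing $U$. Now use F2 and F1.
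\end{proof}

Call $D\subseteq I$ \emph{tame} if each of its components is free in $F(U)$ for some subtree $U$ with $|\partial U|\le2$. The subtree may depend on the component. The set $I$ is tame, with $U=T$.

\begin{lemma} \label{le:step}
Let $D$ be tame and $s\in D$. Some sequence of at most $2\beta$ eliminations, each of cost at most $k^3$, removes $s$ and leaves a tame set.
\end{lemma}

\begin{proof}
Let $C$ be the component of $s$, free in $F(U)$ with $|\partial U|\le2$. By F3 it is free in $I\setminus W(\partial U)$. For a node $v\in U$, eliminate the elements of $C\cap W_v$ in any order. Suppose a set $E$ of them has been removed and $i$ is next. The component $C'$ of $i$ is free in $C\setminus E$, hence in $I\setminus(W(\partial U)\cup E)$. By (\ref{eq:fibre}),
\[
\Gamma_{C'}\vee\Theta_i\le\Lambda(v)\vee\bigvee_{w\in\partial U}\Lambda(w),
\]
so the cost is at most $k^3$.

The remainder $C\setminus W_v$ is partitioned into the sets $C\cap F(U')$, for the pieces $U'$ of $U-v$. These sets are free in $C\setminus W_v$ by Lemma~\ref{le:pieces} and F2, and free in $F(U')$ by F2. So each new component is free in some $F(U')$.

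It remains to choose $v$. Let $u\in U$ be a node with $s\in W_u$. If $|\partial U|\le1$, take $v=u$. Then $s$ is removed and $|\partial U'|\le2$ for all pieces. If $\partial U=\{w,w'\}$, take for $v$ the node nearest to $u$ on the path from $w$ to $w'$. It lies in $U$, and no piece is adjacent to both $w$ and $w'$, so the remaining set is tame. If $s$ survives, it lies in $F(U')$ for the piece $U'$ containing $u$. Here $\partial U'=\{v\}$, and the first case applies.
\end{proof}

The next lemma links the unknown tree $T$ with the known tree $B$.

\begin{lemma} \label{le:sep}
For every $A\subseteq I$ there is a set $S$ with $|S|\le2\beta N(A)^2$ such that $A\setminus S$ is free in $I\setminus S$.
\end{lemma}

\begin{proof}
Call a subtree $U$ \emph{bad} if $A\cap F(U)$ is not free in $F(U)$. Then there are $x,y\in R$, agreeing outside $F(U)$, with $(x_A,y_{\bar A})\notin R$. Assign to $U$ the pair formed by the rows of $x_A$ and $y_A$.

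Suppose two disjoint, non-adjacent bad subtrees $U,U'$, with witnesses $x,y$ and $x',y'$, have the same pair. Then
\[
z=(x'_A,x_{\bar A})\in R,\qquad z'=(y'_A,y_{\bar A})\in R,\qquad(x'_A,y_{\bar A})\notin R.
\]
The tuples $z,z'$ differ only on $A\cap F(U')$ and $\bar A\cap F(U)$, so they agree on $W(\partial U')$. By Lemma~\ref{le:pieces}, the tuple equal to $z$ on $F(U')$ and to $z'$ elsewhere is in $R$. But this tuple is $(x'_A,y_{\bar A})$, a contradiction.

In any family of disjoint subtrees, at least half are pairwise non-adjacent: contract them and colour the resulting tree with two colours. So there are at most $2N(A)^2$ disjoint bad subtrees. Root $T$. Repeatedly select a bad subtree with deepest top node, put this node into a set $Y$, and discard all bad subtrees containing it. The selected subtrees are disjoint. Hence $|Y|\le2N(A)^2$, and $Y$ meets every bad subtree.

Put $S=W(Y)$. No piece $U$ of $T-Y$ is bad, so each $A\cap F(U)$ is free in $I\setminus S$ by Lemma~\ref{le:pieces} and F3. Their union is $A\setminus S$.
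\end{proof}

\subsection{Finding an Elimination Sequence}

An algorithm cannot test whether a set is tame, since $T$ is unknown. We therefore use dynamic programming on $B$. Let $B_t$ consist of the node $t$ and its descendants. A \emph{zone} is a set of nodes $B_t$, or $B_t\setminus B_{t'}$ with $t'$ a proper descendant of $t$. There are $O(n^2)$ zones. Let $I(X)$ be the set of leaves of $B$ in the zone $X$. It is never empty.

\begin{lemma} \label{le:zones}
Let $|I(X)|\ge2$ and $E\subseteq I(X)$. There are at most five disjoint zones $X_j\subsetneq X$ such that the sets $I(X_j)$ partition $I(X)$, and each contains at most $\max(1,|E|/2)$ elements of $E$. Moreover, there are at most four nodes $u$ such that all $I(X_j)$ are Boolean combinations of $I(X)$ and the sets $A_u$.
\end{lemma}

\begin{proof}
Enlarge $E$ to two elements if it is smaller. Let $c$ be a lowest node of $X$ with $|A_c\cap E|>|E|/2$. It is not a leaf of $B$. Let $l$ be the lowest common ancestor of $c$ and $t'$ if $X=B_t\setminus B_{t'}$, and $l=c$ if $X=B_t$. Deleting $c$ and $l$ cuts $X$ into at most five zones. Each lies outside $B_c$ or below a child of $c$, which gives the bound. For the nodes $u$ take the children of $c$ and $l$.
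\end{proof}

We need two standard facts about monadic second-order logic (MSO) on labeled binary trees; see \citet{TW68} and \citet[Chapter 7]{L04}. First, a formula can be evaluated, and satisfying values of its free variables can be found, in linear time. The constant is computable from the formula and the label alphabet.

Second, fix a quantifier rank $\kappa$. The \emph{type} of a sequence $e$ of leaves in a zone $X$ is the set of sentences of rank at most $\kappa$ true in the labeled tree induced on $X$. Here the entries of $e$, the top node $t$ and the parent of $t'$, if present, are constants. For sequences of bounded length, the number of types has a computable bound, and a type can be computed in linear time. Types compose as follows. Let $X_j$ be disjoint zones inside a zone $X$, and replace sequences $e_j$ in $X_j$ by sequences of the same types in the same zones. Then every formula of rank at most $\kappa$ with parameters $X_j,e_j$ keeps its truth value in $B$. Any sequence formed from specified entries of the $e_j$ also keeps its type in $X$.

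\begin{theorem} \label{th:main}
Suppose the domains have a covering Markov tree of width at most $k$ whose labels are joins of domains. Without knowing this tree, a randomized algorithm computes, in fixed-parameter time and with probability at least $4/5$, an exact covering Markov tree of width at most $k^3$. Afterwards, for any potentials $q_1,\ldots,q_n$, all projections $\pi_{\Theta_i}(p)$ and a most probable configuration are obtained with $O(nk^3)$ operations and no oracle calls.
\end{theorem}

\begin{proof}
Compute $B$ and its tables as in Theorem~\ref{th:general}. The rest is deterministic. After numbering rows and elements of domains, $B$ is labeled by an alphabet depending only on $k$. A tuple $x$ is coded by $k$ sets of leaves. The statement $x\in R$ says that there is an accepting run of the tables, so it is an MSO formula. Therefore freeness, being a component and equality of fibres are MSO properties. So is the statement that an elimination costs at most $k^3$: among any $k^3+1$ tuples of $R$, two have the same fibre and the same $i$-th coordinate.

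Put $L=32\beta^2N^2$. A \emph{state} $(X,e)$ is a zone with a sequence of at most $L$ distinct leaves in it. Let $D(X,e)$ be $I(X)$ without these leaves. At most five states $(X_j,e_j)$ are said to \emph{yield} $(X,e)$ if:
\begin{enumerate}
\item the zones $X_j\subsetneq X$ are disjoint, the $I(X_j)$ partition $I(X)$, and each entry of $e$ is an entry of some $e_j$;
\item the other entries of the $e_j$ can be eliminated from $D(X,e)$, in some order, with costs at most $k^3$;
\item each $D(X_j,e_j)$ is free in the remaining set $\bigcup_jD(X_j,e_j)$.
\end{enumerate}
Fix the lengths of the $e_j$ and the pattern by which $e$ is formed from them. Then conditions 2 and 3 are an MSO formula in the $X_j,e_j$. These finitely many formulas are computable from $k$. Let $\kappa$ bound their quantifier ranks.

The algorithm treats the zones by increasing number of nodes. For each zone it stores at most one state of each type, together with a sequence eliminating all of $D(X,e)$ with costs at most $k^3$. If $|I(X)|=1$, the two possible states are tested directly. Otherwise it tries all choices of at most five stored states and all patterns, and stores each yielded state whose type is new for $X$. The elimination sequence of such a state is the one from condition 2, followed by the stored sequences of the $D(X_j,e_j)$. By condition 3, F2 and F4, the latter keep their costs. There are $O(n^{12})$ choices of zones in all, so the algorithm runs in fixed-parameter time.

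We claim that, whenever $D(X,e)$ is tame, a state of the same type is stored for $X$. For $|I(X)|=1$ this follows from Lemma~\ref{le:step}. Otherwise apply Lemma~\ref{le:zones} to the set of entries of $e$. For each of the at most four sets $A_u$, take a set $S$ from Lemma~\ref{le:sep}. By (\ref{eq:rows}), these sets have at most $8\beta N^2$ elements together. Remove those still present from $D(X,e)$, one after another, by Lemma~\ref{le:step}. This takes at most $16\beta^2N^2=L/2$ eliminations of cost at most $k^3$, and leaves a tame set $D'$.

By F2, each $A_u\cap D'$ is free in $D'$. By F1, so is each $I(X_j)\cap D'$, and by F4 these sets are tame. Let $e_j$ list $I(X_j)\setminus D'$. Its length is at most $L/2+L/2$. Thus the $(X_j,e_j)$ are states, and they yield $(X,e)$. By induction, states of the same types are stored for the $X_j$. By composition of types, these stored states yield a state of the type of $(X,e)$. This proves the claim.

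Since $I$ is tame, the claim applies to the zone $B$ with the empty sequence. So a sequence eliminating $I$ with costs at most $k^3$ is found. To obtain the tables of Theorem~\ref{th:elim}, find representatives of the blocks of each $\Lambda(i)$ one at a time, and compare their fibres over the sets $C_j$. These are $nk^{O(1)}$ MSO queries. Theorem~\ref{th:elim} then completes the proof.
\end{proof}

The hypothesis on the labels can be relaxed: it suffices that they are joins of \emph{coarsenings} of domains. Add the at most $k^k$ coarsenings of each $\Theta_i$ to the list of domains. A potential on a coarsening can be multiplied into $q_i$, so the oracle extends to the longer list. Repetitions are detected by testing the compatibility of pairs of elements with indicator potentials. Then Theorem~\ref{th:main} applies, with at most $nk^k$ domains in place of $n$. If the f.c.f is a distributive lattice, this covers every exact tree in it, because there $\Lambda\le\Theta_I$ implies $\Lambda=\bigvee_i(\Lambda\wedge\Theta_i)$.

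\section{Optimality of the Exponent} \label{sec:lower}

\subsection{Tracks}

The clique problem asks whether a graph $G_0$ on the vertices $1,\ldots,\nu$ has $m$ pairwise adjacent vertices. It is W[1]-complete with parameter $m$ \citep{DF95}. Fix an instance with $m\ge2$. We first translate it into a problem of synchronization.

Let $\ell=100(\nu+1)$. \emph{Track} $0$ has the positions $0,\ldots,\ell$. Each of the tracks $1,\ldots,m$ has the positions $0,\ldots,\nu\ell$. Multiples of $100$ are \emph{stations}, and multiples of $\ell$ are \emph{rests}. On a track $i\ge1$, the station $(u-1)\ell+100w$ with $1\le u,w\le\nu$ is \emph{red} if $w=u$, and \emph{blue} if $w$ is not adjacent to $u$ in $G_0$. So red stations are also blue.

Two stations on different tracks \emph{clash} if one is red and the other blue, or if one is a non-rest on track $0$ and the other is a rest. Two positions on different tracks \emph{conflict} if
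\begin{enumerate}
\item they are within distance $45$ of clashing stations, or
\item one is a non-rest on track $0$, and their difference is not $-1$, $0$ or $1$ modulo $100$.
\end{enumerate}
Two rests never conflict. The \emph{colour} of a position records its track, its residue modulo $100$, and whether it is within $45$ of a rest, of a red station, or of a blue station. There are $O(m)$ colours, and conflict depends only on colours.

A conflict between two positions is \emph{deep} if all positions within $11$ of the first conflict with all positions within $11$ of the second. A \emph{motion} is a sequence of vectors $(p_0,\ldots,p_m)$ of positions, one on each track, leading from the first positions to the last ones. Each coordinate may change by at most $11$ per step.

\begin{lemma} \label{le:motion}
If $G_0$ has an $m$-clique, there is a motion without conflicts in which each step increases one coordinate by one. Otherwise every motion contains a vector with a deep conflict.
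\end{lemma}

\begin{proof}
Let $u_1,\ldots,u_m$ be a clique. First advance the tracks $i\ge1$, one after another, to the rests $(u_i-1)\ell$. No conflict occurs, since track $0$ and all other tracks but one are at rests. Then advance all $m+1$ tracks in turn by one unit, for $\ell$ rounds. Their offsets from the starting points differ by at most one, which excludes conflicts of the second kind. Stations within $45$ of two current positions have offsets differing by at most $91$, hence equal offsets. They are both rests or both non-rests. If the one on track $i$ is red, the offset is $100u_i$, and the one on another track $j\ge1$ is not blue. So they do not clash. Finally advance the tracks $i\ge1$ to their ends, one after another.

Conversely, consider a motion without deep conflicts. It has a stretch during which $12\le p_0\le\ell-12$ and $p_0$ passes from at most $22$ to at least $\ell-22$. In this stretch $p_i-p_0$ is within $23$ of a multiple $100s_i$, for otherwise there is a deep conflict of the second kind. The difference changes by at most $22$ per step, so $s_i$ is constant.

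For each $w\in\{1,\ldots,\nu\}$, at some time $p_0$ is within $11$ of $100w$. Each $p_i$ is then within $34$ of the station $100(s_i+w)$. Since $34+11=45$, no two of these $m+1$ stations clash. In particular none of $s_i+1,\ldots,s_i+\nu$ is divisible by $\nu+1$. Hence $100s_i=(u_i-1)\ell$ for a vertex $u_i$. For $w=u_i$ the station on track $i$ is red, so $u_i$ is adjacent to $u_j$ for every $j\ne i$.
\end{proof}

\subsection{Amplification of Conflicts}

We now substitute the system of tracks into itself. A \emph{cell} is the following graph. Its \emph{inner} vertices are the positions of all tracks, with consecutive positions of a track adjacent. It also has an entry, adjacent to all first positions, and an exit, adjacent to all last positions.

The graph $G$ consists of $m+1$ disjoint \emph{strands}. Strand $i$ has one \emph{junction} for each position $p$ of track $i$, and a cell with entry $p$ and exit $p+1$ between any two consecutive junctions. The junction $p$ and the inner vertices of the following cell have \emph{level} $p$.

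Vertices on different strands are \emph{opposed} if their levels conflict. Distinct vertices on the same strand are opposed unless they are adjacent, or are inner vertices of one cell at non-conflicting positions of different tracks. A \emph{triad} is a set of three pairwise opposed vertices. On one strand, vertices whose levels differ by at least two are opposed, and the vertices with levels in an interval induce a connected graph.

A \emph{decomposition} is a tree of sets of vertices, called bags, with the following properties. The bags containing a given vertex form a nonempty subtree. Every edge lies in a bag, and so do the set of first junctions and the set of last junctions. As usual, a connected subgraph meeting both end bags of a path meets every bag of the path, and also the intersection of any two consecutive ones.

\begin{lemma} \label{le:triad}
If $G_0$ has no $m$-clique, then every decomposition has a bag containing a triad.
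\end{lemma}

\begin{proof}
Suppose no bag contains a triad. We proceed in three steps.

1.) \emph{Let $x,y$ lie on one strand, with levels $p$ and $p'\ge p+2$. Every path from a bag containing $x$ to a bag containing $y$ has a bag with two opposed vertices of this strand at levels in $[p,p']$.}

Suppose not. Consider the cell between the junctions $p+1$ and $p+2$. Choose forward paths in $G$ from $x$ to its entry and from its exit to $y$, using at most one track of each cell. Let $P_j$ connect them through track $j$ of the cell. Non-consecutive vertices of $P_j$ are opposed. So each bag of the path meets $P_j$ in one vertex or in two consecutive vertices.

In each bag select a vertex $z_j$ of every $P_j$, starting with $x$ and ending with $y$. Successive selections are at distance at most two on $P_j$. Read $z_j$ as a position of track $j$, counting the common initial part as the first position and the common final part as the last. This defines a motion.

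If $z_j$ and $z_{j'}$ are both inner vertices of the cell, their positions do not conflict, since they are not opposed. If $z_j$ lies in a common part, then it lies on $P_{j'}$, and $z_{j'}$ is equal or consecutive to it. Both positions are then rests. So the motion has no conflict, contrary to Lemma~\ref{le:motion}.

2.) \emph{In any bag, the levels of vertices of one strand differ by at most five.}

Suppose a bag contains vertices $x,y$ of one strand, with levels $p$ and at least $p+6$. Call vertices of this strand low, middle or high according as their level is below, equal to or above $p+3$. The bag has no middle vertex, as this would complete a triad. Walk towards a bag containing a middle vertex. Let $Q$ be the first bag that contains one, say $z$, and let $Q'$ be its predecessor.

The vertices with levels at most $p+3$ are connected, as are those with levels at least $p+3$. Hence all bags up to $Q'$ contain a low and a high vertex, and $Q'\cap Q$ contains a low vertex $x'$ and a high vertex $y'$. Since $x',y',z$ is not a triad, either $x'$ has level $p+2$ or $y'$ has level $p+4$. In the first case, step 1 applied to $x,x'$ gives a bag, not later than $Q'$, with two opposed low vertices. A high vertex of this bag completes a triad. The second case is symmetric.

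3.) Follow the path from a bag containing the first junctions to a bag containing the last junctions. In each bag select a vertex of every strand, taking these junctions at the ends. By step 2, successive selected levels differ by at most ten, so they form a motion. By Lemma~\ref{le:motion}, at some bag the selected levels $p,p'$ of two strands are in deep conflict.

Walk from there, in a suitable direction, until one of the two selected levels has first changed by at least two. This is possible since the tracks have length at least $200$. Say it happens on the first strand. Throughout this walk the selected levels stay within $11$ of $p$ and $p'$. By step 1, some bag of the walk has two opposed vertices of the first strand with levels within $11$ of $p$. With the selected vertex of the second strand they form a triad, a contradiction.
\end{proof}

\subsection{The Lower Bound}

It remains to construct frames for which a triad is expensive.

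\begin{theorem} \label{th:lower}
Let $\varepsilon>0$. Suppose that, under the hypothesis of Theorem~\ref{th:main}, a covering Markov tree of width at most $k^{3-\varepsilon}$ can be computed in fixed-parameter time with probability at least $2/3$. Its labels may lie in any f.c.f containing the domains. Then the clique problem has a randomized fixed-parameter algorithm. If the supposed algorithm is deterministic, then $\mathrm{FPT}=\mathrm{W}[1]$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the family of all sets of colours in which any two colours from different tracks conflict. Then $|\Sigma|\le2^{O(m)}$. Choose an integer $d$, bounded by a computable function of $m$, such that
\[
k=|\Sigma|^2\bigl(1+(2m+2)d\bigr)\quad\text{satisfies}\quad k^{3-\varepsilon}<d^3.
\]
Introduce a variable $\sigma\in\Sigma$, a variable $\sigma_c\in\Sigma$ for each cell $c$, and a variable $\xi_v\in\{0,\ldots,d\}$ for each vertex $v$ of $G$. Let $\Omega$ be the set of assignments satisfying these constraints:
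\begin{enumerate}
\item if $\xi_v\ne0$, then the colour of the level of $v$ belongs to $\sigma$;
\item if $\xi_v\ne0$ and $v$ is an inner vertex of $c$, then the colour of its position in $c$ belongs to $\sigma_c$;
\item $\xi_u\xi_v=0$ for every edge $uv$.
\end{enumerate}
The variables of a set of vertices can be nonzero simultaneously if and only if the vertices are pairwise opposed. Necessity is read off from the constraints. For sufficiency, let $\sigma$ and the $\sigma_c$ consist of the colours which are required, and set all other $\xi_v$ to zero. The nonzero values can then be chosen arbitrarily.

The domains are partitions of $\Omega$. We take the partition by each single variable, by $(\xi_u,\xi_v)$ for each edge, by the variables of the first junctions, and by those of the last junctions. Repetitions are dropped. Each domain has at most $k$ elements, and their number is polynomial in $\nu$ and $m$.

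Any motion in which each step increases one coordinate by one gives a decomposition which is a path. Follow the motion on the junctions. Whenever a strand advances, keep the current junctions of the other strands in the bag and traverse the cell. The traversal starts with the entry and all first positions. It continues with the unions of two consecutive vectors of the same motion, and ends with all last positions and the exit. Each bag has at most $2m+2$ vertices.

Label each bag by the partition of $\Omega$ according to $\sigma$, the variable $\sigma_c$ of the current cell, and the $\xi_v$ of its vertices. Each constraint and each domain is contained in a label, and each variable occurs in consecutive labels. By Lemma~\ref{le:basic}, this is a covering Markov tree. Its labels are joins of domains, and its width is at most $|\Sigma|^2(d+1)^{2m+2}$. Taking an arbitrary such motion and summing out variables along the path, we can therefore simulate the oracle in fixed-parameter time with parameter $m$.

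If $G_0$ has an $m$-clique, take instead the motion without conflicts from Lemma~\ref{le:motion}. Then no two vertices of a bag are opposed, so at most one of their variables is nonzero. This tree has width at most $k$, and the hypothesis of Theorem~\ref{th:main} holds.

Now run the supposed algorithm for its allotted time. Reject unless it returns a tree with a node assigned to each domain. For each vertex $v$ of $G$, take the smallest subtree containing the nodes of all domains defined with $\xi_v$, and put $v$ into the bags of this subtree. This is a decomposition. Accept if and only if no bag contains a triad.

If there is no clique, we never accept, by Lemma~\ref{le:triad}. If there is one, then with probability at least $2/3$ the output is a covering Markov tree of width less than $d^3$. By Lemma~\ref{le:basic}, item 2, every label refines the partitions by $\xi_v$ for all $v$ in its bag. A triad would force the label to have at least $d^3$ elements. So we accept.
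\end{proof}

The proof shows that the lower bound persists if the input includes an explicit covering Markov tree of width bounded by a suitable computable function of $k$. It concerns frames which are given succinctly. It makes no claim about algorithms whose time may be polynomial in $|R|$.

\section{Conclusion}

Local computation on an f.c.f does not require that a Markov tree be supplied, nor that the domains form one. If a covering tree of bounded width exists, one of bounded width can be found from normalization constants. If its labels are joins of domains, elimination of frames takes the place of elimination of variables. The width then grows from $k$ to at most $k^3$, and this exponent is best possible for fixed-parameter algorithms under the assumption stated above. The function of $k$ in the time for the construction is very large, so the algorithms are not practical as they stand. For unknown trees with arbitrary labels we have proved only the bound of Theorem~\ref{th:general}, and the best attainable width in that case remains open.

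\end{document}
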